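# A sharp margin threshold for the semi-online Generalized Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Items with a volume and a profit arrive in adversarial order and are loaded irrevocably into bins. Bins that do not cover their cost are cancelled at the end. We ask how profitable an offline packing must be for an online algorithm to earn a constant share of its net profit.

We assume identical bins in unlimited supply and no compulsory items, and we compare with the best packing in which every bin earns at least $1+\delta$ times its cost. For $\delta\le1/4$, no algorithm has a finite asymptotic ratio, even with randomization and any finite buffer. For $\delta>1/4$, the best ratio is $\Theta(\delta/(\delta-1/4))$, and either randomization or a buffer of size depending only on $\delta$ attains it. With neither, the ratio is still infinite at $\delta=4/15$. For integer volumes, capacity $W\ge\delta^{-4}$ and small $\delta$, the best ratio is $W^{\Theta(\log(1/\delta))}$.

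*Keywords:* Generalized Bin Packing Problem; Semi-online algorithms; Profit margin; Worst case analysis.

## 1. Introduction

A carrier that consolidates freight must assign orders to containers before it knows the remaining demand. It may hold a few orders back, and it may cancel a container that does not pay for itself. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) measures the outcome by bin costs minus item profits.

Baldi et al. (2013) introduced online First Fit and Best Fit algorithms that cancel unprofitable bins at the end, and Baldi et al. (2014) added a buffer. They showed that none of these algorithms has a worst case ratio, and asked whether other algorithms do.

Baldi & Bruglieri (2017) shifted the objective to make it non-negative and proved that the general problem has no constant approximation unless P = NP. With one bin type in unlimited supply, their problem is bin packing with rejection. Dósa & He (2006) and Epstein (2010) gave constant online ratios for it. Those ratios concern bin costs plus rejected profits, and they allow the net profit to be zero.

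One guarantee on net profit can be read from that work. Suppose that we discard the items whose profit is below their harmonic weight (Lee & Lee, 1985; Epstein, 2010) and pack the others harmonically. This earns a constant share of any packing whose bins have a margin above 69.2%. Feige et al. (2013) expressed guarantees in terms of the margin of the optimum for other profit-minus-cost problems, in the offline setting.

To our knowledge, the smallest margin that permits an online guarantee has not been studied. For identical bins in unlimited supply and non-compulsory items, we show that the critical margin is exactly 25% when randomization or a sufficiently large buffer is available. We also determine the ratio above it up to a constant factor (Theorems 1 and 2). The negative half covers all algorithms, whereas the earlier online results covered particular heuristics. Deterministic algorithms without a buffer need a strictly larger margin (Theorem 3). These lower bounds use volumes of unbounded precision, and Theorem 4 treats integer volumes at small margins.

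Section 2 defines the model, Section 3 contains the results and proofs, and Section 4 lists what remains open.

## 2. Problem setting

Identical bins of capacity 1 and cost 1 are available in unlimited number. Item $i$ has volume $w_i\in(0,1]$ and profit $p_i\ge0$, and no item is compulsory. We write $w(B)$ and $p(B)$ for the totals over a set $B$.

Items arrive one at a time. An algorithm has a *buffer of size $k$* if at most $k$ items are unplaced after each arrival has been processed. It chooses which items to keep there, and it empties the buffer when the input ends. The case $k=0$ is the online setting. Placements are final. Discarding an item is no better than leaving it alone in a bin, so the lower bounds may assume that nothing is discarded.

Unprofitable bins are cancelled at the end. The *gain* of algorithm $A$ on instance $I$ is therefore
$$A(I)=\sum_{\text{bins }B}\max\{p(B)-1,\,0\},$$
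which is the GBPP objective with its sign reversed. The *margin* of a bin is $p(B)-1$. Let $OPT(I)$ be the largest offline gain. For $\delta>0$, let $OPT_\delta(I)$ be the largest gain of a packing all of whose bins have margin at least $\delta$.

## 3. Worst case results

The *asymptotic ratio of $A$ at margin $\delta$* is the infimum of the numbers $R$ such that, for all $I$,
$$\mathbb E\,A(I)\ \ge\ OPT_\delta(I)/R-O(1).\tag{1}$$
Additive terms $O(1)$ may depend on the algorithm and on $\delta$, but not on $I$. The instance does not depend on the random bits of the algorithm.

We begin with the lower bound. A *quarter* is an item of profit $1/4$ and volume in $(1/5,1/4)$. An *interval* is a non-empty open subinterval of $(1/5,1/4)$. Lemma 1 shows that, after a suitable prefix, further items can be forced out of any buffer. Its proof resembles the locking sequence argument of Blum & Blum (1975).

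**Lemma 1**

*For every randomized algorithm with a finite buffer and every $\eta>0$, there are a finite sequence $\sigma$ of quarters and an interval $J$ with the following property. For every finite sequence $\rho$ of quarters with volumes in $J$ and every interval $J'\subseteq J$, there is a finite sequence $\tau$ of quarters with volumes in $J'$ such that, after $\sigma\rho\tau$, the expected number of items of $\rho$ in the buffer is at most $\eta$.*

**Proof**

Let $f(\sigma,J)$ be the infimum, over sequences $\tau$ with volumes in $J$, of the expected number of items of $\sigma$ in the buffer after $\sigma\tau$. The supremum $F$ of $f$ is at most the buffer size. Choose $\sigma$ and $J$ with $f(\sigma,J)>F-\eta/2$.

Since $f(\sigma\rho,J')\le F$, some $\tau$ with volumes in $J'$ leaves fewer than $F+\eta/2$ items of $\sigma\rho$ in the buffer in expectation. All volumes of $\rho\tau$ lie in $J$, so the items of $\sigma$ contribute more than $F-\eta/2$ to this expectation. □

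We next choose volumes by bisection on an exponential scale, a device of Balogh et al. (2020). Here the bisection follows biased coins instead of the moves of the algorithm.

**Theorem 1**

*Consider any randomized algorithm with a finite buffer. Its ratio at margin $\delta$ is infinite if $\delta\le1/4$, and at least $\delta/(\delta-1/4)$ if $\delta>1/4$. This holds even on instances with $OPT_\delta=OPT$.*

**Proof**

The instances for $\delta=1/4$ also serve for smaller $\delta$, so assume $\varepsilon=\delta-1/4\ge0$. Fix $\eta\in(0,1)$ and take $\sigma$ and $J$ from Lemma 1. Write $J=(\beta,\beta+2u)$ and let $J'=(\beta+u,\beta+2u)$.

The input starts with $\sigma$ and continues with $n$ rounds. We maintain integers $a<b$, initially $a=0$ and $b=2^n$. Each round has three steps.

1. Set $t=(a+b)/2$ and issue a *test* quarter of volume $\beta+u3^{t-2^n}$.
2. Issue the sequence $\tau$ given by Lemma 1 for $J'$, where $\rho$ is everything issued since $\sigma$.
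3. With probability $\eta$, independently of everything so far, call the test item *good* and set $a=t$. Otherwise set $b=t$.

At the end $b=a+1$. Put $v=u3^{a-2^n}$. Good items have volume in $(\beta,\beta+v]$, and all other items issued after $\sigma$ have volume at least $\beta+3v$. Let $G$ be the number of good items. The input ends with $m=\lfloor G/2\rfloor$ *big* items of volume $1-2\beta-2v>1/2$ and profit $3/4+\varepsilon$.

A bin without a big item holds at most four quarters and gains nothing. A bin with a big item holds at most two quarters. It gains $\delta$ if it holds two, and at most $\varepsilon$ otherwise. Two quarters issued after $\sigma$ fit with a big item exactly when both are good. Hence
$$OPT=OPT_\delta=\delta m,\qquad A\le\varepsilon m+(|\sigma|+X)/4,\tag{2}$$
where $X$ is the number of bins of the algorithm with at least two good items.

Call a test item *late* if it is in the buffer after step 2 of its round. This has probability at most $\eta$ and is decided before the coin is tossed. The expected number of late good items is thus at most $\eta^2n$.

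Call a round an *attempt* if, after step 2, its test item shares a bin with a good item of an earlier round. A good item shares its bin with at most three other quarters, so there are at most $3G$ attempts. Being an attempt is also decided before the coin is tossed. The expected number of attempts with a good test item is thus at most $3\eta\,\mathbb EG=3\eta^2n$.

Take two good items in one bin. If neither is late, the round of the later one is an attempt. Therefore $\mathbb EX\le4\eta^2n$, while $\mathbb Em\ge(\eta n-1)/2$. Averaging (1) over the coins, using (2) and letting $n\to\infty$ gives $\delta/R\le\varepsilon+2\eta$. Since $\eta$ is arbitrary, the theorem follows. □

We now construct matching algorithms. Fix $\delta>1/4$ and put
$$\varepsilon=\min\{\delta-1/4,\,1\},\qquad s=1/200,\qquad h=s^2/16.$$
Let $\gamma$ be the largest number of the form $h/(3j)$, with $j$ a positive integer, that does not exceed $\varepsilon/32$. Then $\gamma=\Theta(\varepsilon)$, and $h$, $s/4$, $1/5$, $1/4$, $1/3$ and $1/2$ are multiples of $\gamma$.

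An item is *dense* if $p_i\ge3w_i$. Dense items will be packed separately. Any other item is *tiny* if $w_i\le s/4$, and *regular* otherwise. For a regular item, let $\bar w_i$ be its volume rounded up and $\bar p_i$ its profit rounded down to a multiple of $\gamma$. The pair $(\bar w_i,\bar p_i)$ is its *cell*. There are $O(\gamma^{-2})$ cells.

A *certificate* is one of the following.

- **(a)** One or two regular items with total volume at most 1 and total rounded profit above 1.
- **(b)** *Twins*: regular items $y,z$ with $w_z\le1/3<w_y$, $\ 2w_y+w_z\le1$ and $\bar p_y+\bar p_z+\min\{\bar p_y,\bar p_z\}>1$.
- **(c)** Regular items $u,v$, possibly equal, and $b\in\{1,2,3,4\}$ with $\bar w_u+b\bar w_v\le1<\bar p_u+b\bar p_v$.
- **(d)** A set of non-dense items with volume at most $1-s$ and profit at least $1+s$.

Lemma 2 explains where the threshold comes from. Lemmas 3 and 4 then show that each type of certificate can be exploited online.

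**Lemma 2**

*If a set $B$ of non-dense items has $w(B)\le1$ and contains no certificate, then $p(B)\le5/4+16\gamma$.*

**Proof**

By (a), and by (c) with $u=v$, every regular item of $B$ satisfies
$$w_i\le1/j\ \Longrightarrow\ \bar p_i\le1/j\qquad(j=1,\dots,5).\tag{3}$$
Let $K$ be the set of items of $B$ with volume above $1/5$, and let $r=w(B\setminus K)$.

Suppose that $r\ge s$. If some item has volume in $[s,1/5]$, remove it. Its profit is below $1/5+\gamma$ by (3). Otherwise remove a subset of $B\setminus K$ with volume in $[s,2s)$, whose profit is below $6s$. The remaining set is not of type (d), so $p(B)<6/5+s+\gamma<5/4$.

Now let $r<s$. Since $|K|\le4$, we have $p(B)\le\bar p(K)+4\gamma+3r$. As $11/9+4\gamma+3s<5/4$, it suffices to prove that
$$\bar p(K)\le5/4,\qquad\text{and}\qquad\bar p(K)\le11/9\ \text{ if }r\ge4\gamma.$$
When $r\ge4\gamma$, any multiset of at most four items of $K$ with volume at most $w(K)$ has rounded volume at most 1.

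*Case $|K|\le2$.* Here $\bar p(K)\le1$ by (a).

*Case $K=\{x,y,z\}$ with $w_x\ge w_y\ge w_z$.* By (a), $\bar p_x+\bar p_y\le1$. If $w_z\le1/4$, then (3) gives $\bar p(K)\le5/4$. Otherwise $w_x<1/2$, so all three rounded profits are at most $1/2$. There are two possibilities.

- If $w_y\le1/3$, then $\bar p(K)\le1/2+2/3<5/4$.
- If $w_y>1/3$, then $y$ and $z$ meet the volume conditions for twins, so they fail the profit condition. Adding $\max\{\bar p_y,\bar p_z\}\le1/2$ gives $2(\bar p_y+\bar p_z)\le3/2$, and $\bar p(K)\le5/4$.

If $r\ge4\gamma$, then (c) gives $\bar p_x+2\bar p_z\le1$ and $\bar p_z+2\bar p_y\le1$. Hence
$$5\bar p(K)=3(\bar p_x+\bar p_y)+2(\bar p_x+2\bar p_z)+(\bar p_z+2\bar p_y)\le6,$$
and $6/5<11/9$.

*Case $K=\{x,y,z,t\}$ with $w_x\ge w_y\ge w_z\ge w_t$.* We have $w_x+w_y<3/5$ and $w_y<3/10$, so $w_x+2w_z\le w_x+2w_y<9/10$. By (c), $\bar p_x+2\bar p_y\le1$ and $\bar p_x+2\bar p_z\le1$. Thus $S=\bar p_x+\bar p_y+\bar p_z\le1$. Since $w_t\le1/4$, (3) gives $\bar p(K)\le5/4$.

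If $r\ge4\gamma$, then (c) gives $\bar p_i+3\bar p_t\le1$ for $i=x,y,z$. So $S+9\bar p_t\le3$, and $9\bar p(K)=8S+(S+9\bar p_t)\le11$. □

Procedure MATCH (Table 1) handles types (a) and (b). Its open bins hold either one item, called a *single*, or a pair of twins.

**Table 1.** MATCH, on receiving a regular item $i$. The first applicable rule is used.

| Rule | Condition | Action |
|---|---|---|
| 1 | $i$ fits into an empty or open bin and brings its rounded profit above 1 | Load $i$ there and close the bin |
| 2 | $i$ and some single are twins | Load $i$ with such a single of least volume |
| 3 | Always | Load $i$ into a new open bin |

**Lemma 3**

*Suppose that the items given to MATCH contain a family of $N$ certificates of types (a) and (b), repetitions allowed, and that each item occurs in at most $\mu$ of them. Then MATCH closes at least $N/(3\mu)-O(1)$ bins, each with gain at least $\gamma$.*

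**Proof**

By rules 1 and 2, the singles present at any moment contain no certificate of type (a) or (b). So at least $N/\mu$ items are not single at the end. A closed bin has at most three items and rounded profit at least $1+\gamma$. It remains to show that at most one pair of twins is open for each value of $(\bar p_y,\bar p_z)$.

Suppose that $\{y,z\}$ is open when a pair $\{y',z'\}$ with the same rounded profits is formed. Adding either $y'$ or $z'$ to $\{y,z\}$ brings the rounded profit above 1. Since $w_y+w_z\le(1+w_z)/2\le2/3$, the item $z'$ fits there. By rule 1, it did not arrive while $\{y,z\}$ was open. So $z'$ was single when $\{y,z\}$ was formed, and $y'$ is the item arriving now.

If $w_{z'}<w_z$, then $y$ and $z'$ are twins. If $y$ arrived before $z$, then $y$ and $z'$ were single at the same time, which is impossible. If $y$ arrived after $z$, rule 2 would have preferred $z'$ to $z$.

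Hence $w_z\le w_{z'}$, and both $w_y$ and $w_{y'}$ are at most $(1-w_z)/2$. Then $y'$ fits into $\{y,z\}$ and rule 1 applies, a contradiction. □

Procedure BUNDLE$_b$ handles type (c) with parameter $b$. It reserves space for several similar items at once, as the containers of Balogh et al. (2018) do. It cuts the items that it receives from each cell $(\bar w,\bar p)$ into consecutive blocks of $b+1$.

- The first item of a block is passed to a private copy of MATCH.
- When the second arrives, a *virtual* item of volume $b\bar w$ and profit $b\bar p$ is passed to that copy. The last $b$ items of the block take the place of the virtual item. If $b\bar w>1$, they are discarded instead.

For type (d), we associate a *template* with each certificate. Every regular item gives a *slot*, namely its volume rounded up and its profit rounded down to multiples of $h$. Let the tiny items of the certificate have total volume $V$ and total profit $P$. If $P\ge s/2$, the template also has a *compartment* $(v,\pi)$. Here $v$ is $V$ rounded up and $\pi$ is $P-s/4$ rounded down, again to multiples of $h$. A tiny item is *eligible* for this compartment if $p_i/w_i\ge\pi/v$.

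There are fewer than $4/s$ slots, and all profits are below 3. The number of possible templates is therefore bounded by an absolute constant.

Procedure TEMPLATE$_\theta$ lays out bins $1,2,\dots$ according to template $\theta$. A regular item goes to the first bin with a vacant slot equal to its own rounded pair. An eligible tiny item goes to the first bin whose compartment has profit below $\pi$. Other items are discarded.

Before its last item, a compartment has profit below $\pi$ and hence volume below $v$. Every bin thus has volume at most $(1-s)+s/4+h+s/4<1$. A bin whose slots and compartment are all filled has profit at least $(1+s)-s/4-s/2=1+s/4$.

**Lemma 4**

*Suppose that the instance contains $N$ disjoint certificates belonging to one BUNDLE or TEMPLATE procedure, and let $\mu$ be a positive integer. Suppose that this procedure receives at least $\lfloor n_c/\mu\rfloor$ of the $n_c$ items of each cell $c$. If it has a compartment, suppose also that it receives at least a fraction $1/\mu$, less $O(1)$, of the total profit of the eligible items. Then it gains $\Omega(\gamma N/\mu)-O(1)$, where the constant in $\Omega$ is absolute.*

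**Proof**

In BUNDLE$_b$, cell $c$ yields at least $\lfloor n_c/(5\mu)\rfloor$ first items, and as many virtual items if $b\bar w\le1$. Group the certificates by the ordered pair of cells of $u$ and $v$. To a group of size $N'$ we can allot $\lfloor N'/(5\mu)\rfloor$ first items from the cell of $u$ and as many virtual items from the cell of $v$, disjointly over all groups.

The private copy of MATCH thus receives $N/(5\mu)-O(1)$ disjoint certificates of type (a), and Lemma 3 applies. At most one block per cell is incomplete, which spoils $O(1)$ closed bins.

In TEMPLATE$_\theta$, a slot that occurs $j$ times in $\theta$ is supplied with at least $jN/\mu-O(1)$ items. If there is a compartment, the ineligible tiny items of a certificate have profit at most $\pi V/v\le\pi$. Its eligible items therefore have profit at least $s/4$. Each compartment absorbs profit less than 4. So the first $sN/(16\mu)-O(1)$ bins are completed, and each gains at least $s/4\ge\gamma$. □

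**Theorem 2**

*For every $\delta>1/4$, a ratio $O(\delta/(\delta-1/4))$ at margin $\delta$, with an absolute implied constant, is attained by*

1. *a randomized algorithm without a buffer, and*
2. *a deterministic algorithm with a buffer of size $O(1+(\delta-1/4)^{-2})$.*

**Proof**

Both algorithms pack the set $D$ of dense items by Next Fit into separate bins. This uses at most $2w(D)+1$ bins and gains at least $p(D)/3-1$.

Consider a packing attaining $OPT_\delta$. The non-dense items of any bin have total profit below 3. A bin whose dense items have profit $d\ge\varepsilon/4$ therefore gains at most $2+d\le9d/\varepsilon$. Every other bin gains at most 3, and its non-dense items have profit above $5/4+3\varepsilon/4>5/4+16\gamma$. By Lemma 2, they contain a certificate. We obtain $N$ disjoint certificates with
$$OPT_\delta\le9p(D)/\varepsilon+3N.\tag{4}$$
Since $1/\varepsilon=O(\delta/(\delta-1/4))$, it suffices to gain $\Omega(\gamma N)-O(1)$ from the non-dense items.

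If a certificate of type (a) consists of two items of the same cell, that cell has $\bar w\le1/2$, and we regard the certificate as one of type (c) with $b=1$. The two members of any remaining certificate of type (a) or (b) then lie in different cells.

Let $M$ be the number of procedures: MATCH, four BUNDLE procedures, and one TEMPLATE procedure per template. It is an absolute constant. Some procedure is responsible for at least $N/M$ certificates.

The randomized algorithm chooses one procedure uniformly at the start and gives it all non-dense items. MATCH and BUNDLE discard tiny items. Lemmas 3 and 4 with $\mu=1$ give an expected gain of $\Omega(\gamma N/M^2)-O(1)$.

The deterministic algorithm runs all procedures on separate bins and distributes the items as follows.

- Regular items wait in the buffer until $M$ items of one cell are present. The smallest item of this batch goes to MATCH, and every other procedure receives one of the others. The buffer holds $O(\gamma^{-2})$ items.
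- Tiny items are classified by the set of templates for which they are eligible. Each goes at once to the TEMPLATE procedure that has so far received the least profit from its class. Within a class, the profits received by two such procedures differ by less than 1.

Lemma 4 now applies with $\mu=M$. For MATCH, ignore the $O(1)$ certificates with a member left in the buffer. In each other certificate, replace every member by the smallest item of its batch. This preserves cells, does not increase volumes and keeps the members distinct. The result is again a certificate, now among the items given to MATCH. Each item occurs in at most $M$ of these certificates, so Lemma 3 applies with $\mu=M$.

Whichever procedure is responsible for $N/M$ certificates, the gain is $\Omega(\gamma N/M^2)-O(1)$. □

Theorem 3 shows that the buffer and the randomization cannot both be removed. It uses adaptive bisection of volumes, as in Babel et al. (2004).

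**Theorem 3**

*No deterministic algorithm without a buffer has a finite ratio at a margin $\delta\le4/15$.*

**Proof**

Suppose that (1) holds with a finite $R$. Let $\eta=1/1000$ and let $n$ be large.

In a *bisection phase*, the volume of each item is the midpoint of a current range. If the algorithm puts the item into an empty bin, we call it *high* and keep the lower half of the range. Otherwise we call it *low* and keep the upper half. After the phase, some number $\lambda$ lies strictly above all low volumes and strictly below all high ones.

Phase 1 is a bisection phase with $2n$ items of type $\mathcal A$, which have volumes in $(1/3,1/3+\eta)$ and profit $7/15$. Let $\ell_1$ of them be low. The input could end with $\ell_1$ items of volume $1-\lambda$ and profit 1. These fit into no used bin, so the algorithm would gain nothing. Pairing them with the low items gives $OPT_\delta\ge7\ell_1/15$. By (1), $\ell_1=O(1)$, independently of $n$.

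Continue instead with phase 2, a bisection phase with $n$ items of type $\mathcal B$, which have volumes in $(1/4,1/4+\eta)$ and profit $4/15$. Let $\ell_2$ of them be low. Again the input could end with $\ell_2$ items of volume $1-\lambda$ and profit 1, for the new $\lambda$. Every used bin contains an $\mathcal A$ item or a high $\mathcal B$ item, so these fit into no used bin.

Among the used bins, one with at most one $\mathcal A$ item has profit at most $\max\{7+2\cdot4,\,3\cdot4\}/15=1$. At most $\ell_1$ bins have two $\mathcal A$ items. The algorithm would thus gain $O(1)$, while $OPT_\delta\ge4\ell_2/15$. Hence $\ell_2=O(1)$.

End instead with $n$ items of type $\mathcal C$, which have volume $1/12-3\eta$ and profit $1/15$. Offline, we can form $n$ bins $\mathcal{AABC}$, each of margin $4/15$. All but $\ell_1+\ell_2$ bins of the algorithm contain at most one item from the first two phases. Such a bin holds at most 8 items of type $\mathcal C$ beside an $\mathcal A$ item, 9 beside a $\mathcal B$ item, and 12 otherwise. Its profit is at most 1. The algorithm gains $O(1)$, which contradicts (1). □

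Three remarks complete the picture.

- **Buffers that are emptied when full.** The item buffer of Baldi et al. (2014) releases all its items once it holds $k$ of them. Following each item by $k-1$ items of volume 1 and profit 0 extends Theorem 3 to such buffers. The freedom to choose what to release is therefore essential in Theorem 2.
- **Average margin.** The threshold $1/4$ is unchanged if the margin is required only on average. If a packing has average margin at least $1/4+\varepsilon$, its bins of margin at least $1/4+\varepsilon/2$ carry at least a fraction $2\varepsilon/(1+4\varepsilon)$ of its gain, and Theorem 2 applies to them. Theorem 1 needs no change.
- **Several bin types.** With a fixed set of types in unlimited supply, and margins measured relative to each bin's cost, the randomized algorithm can first choose a type uniformly. This multiplies its ratio by at most the number of types.

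Finally, we bound the precision of the volumes. The upper bound below uses the small-support argument of Eisenbrand & Shmonin (2006).

**Theorem 4**

*Let $\delta>0$ be sufficiently small, let the capacity be an integer $W\ge\delta^{-4}$, and let all volumes be integers. Allow the additive term in (1) to depend on $W$. Then a deterministic algorithm without a buffer has ratio $W^{O(\log(1/\delta))}$ at margin $\delta$, and every randomized algorithm with a finite buffer has ratio $W^{\Omega(\log(1/\delta))}$.*

**Proof**

*Upper bound.* Pack the dense items, now those with $p_i\ge3w_i/W$, by Next Fit. As in (4), $OPT_\delta\le9p(D)/\delta+3N$, where $N$ bins of the offline packing have a non-dense part $B$ with profit in $[1+3\delta/4,\,3)$. We simplify each such $B$ in two steps.

First, among the items of $B$ with profit below $\delta/8$, take one with the greatest profit per unit volume. Replace all of them by as many copies of it as fit into their total volume. This loses less than $\delta/8$.

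Second, round the profits of the other items, of which there are at most $24/\delta$, down to integer multiples $q_i$ of $\delta^2/192$. This loses at most $\delta/8$, and $Q=\sum q_i\le576/\delta^2$. Among the non-negative integer vectors $x$ with $\sum q_ix_i=Q$, choose one of least volume, breaking ties lexicographically.

The support of $x$ has at most $\log_2(Q+1)$ elements. Otherwise two distinct subsets of the support have equal $q$-sums. If $d$ is the difference of their indicator vectors, then $x+d$ and $x-d$ are both candidates, and one of them is preferred to $x$.

We obtain a multiset on $O(\log(1/\delta))$ distinct items of $B$, with volume at most $W$ and profit at least $1+\delta/2$. Define the *kind* of an item as its volume together with its profit rounded down to a multiple of $\delta/(4W)$. The multiset has at most $W$ members, so it yields a *recipe*: a multiset on $O(\log(1/\delta))$ kinds, with volume at most $W$ and rounded profit at least $1+\delta/4$. There are $L=W^{O(\log(1/\delta))}$ recipes.

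The algorithm deals the items of each kind cyclically to the $L$ recipes. Each recipe fills its own bins in order and discards the kinds that it does not use. Some recipe arises from at least $N/L$ offline bins, so it receives at least $\lfloor N/L^2\rfloor$ items of each of its kinds. It completes at least $\lfloor N/(L^2W)\rfloor$ bins, each gaining at least $\delta/4$. This proves the upper bound.

*Lower bound.* Let $q=\lfloor\frac12\log_2(1/\delta)\rfloor$. Define *tags* $t_j=q2^q+2^j$ for $0\le j<q$, and let $T=\sum_jt_j$. A multiset of tags with sum $T$ has exactly $q$ members, because $q-1$ are too few and $q+1$ are too many. Moreover, $q$ powers of two with sum $2^q-1$ are distinct. So each tag occurs exactly once.

Put $U=\lfloor W/(T+1)\rfloor+1$ and $H=\lfloor(W-TU)/q\rfloor$. For small $\delta$ we have $4q(T+1)\le1/\delta$. Together with $W-TU\ge W/(T+1)-T$, this gives $H\ge\sqrt W$.

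An item of stage $j$ has profit $t_j/(T-1)$ and volume $t_jU$ plus a non-negative *offset*. The stages arrive in order.

- Stage 0 is one wave of $n$ items with offset 0.
- For $1\le j\le q-2$, stage $j$ consists of waves of $n$ items with offsets $H,H-1,\dots,o_j$. The $o_j$ are independent and uniform in $\{1,\dots,H\}$.
- Stage $q-1$ is one wave of $n$ items with offset $W-TU-\sum_j o_j\ge0$.

A set with tag sum above $T$ does not fit into a bin, and one with tag sum below $T$ gains nothing. Considering the offsets as well, the profitable bins are exactly those with one item from the last wave of each stage. Their margin is $1/(T-1)\ge\delta$, and the optimum has $n$ of them.

Fix the random bits of an algorithm with buffer size $k$. Let $X_j$ count the bins that, at the end of stage $j$, consist of one last-wave item from each of the stages $0,\dots,j$. Then $X_0\le n$.

For $1\le j\le q-2$, at most $k$ bins counted by $X_j$ contain an item that was in the buffer at the end of stage $j-1$. Every other such bin was counted by $X_{j-1}$ and received its next item during the last wave of stage $j$. Condition on the earlier stages and imagine running all $H$ waves. A given bin receives its next item during at most one wave, and that wave is the last with probability $1/H$. Thus
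$$\mathbb EX_j\le k+\mathbb EX_{j-1}/H.$$
The algorithm ends with at most $X_{q-2}+k$ profitable bins, which is at most $n/H^{q-2}+qk$ in expectation. Letting $n\to\infty$ gives $R\ge H^{q-2}=W^{\Omega(\log(1/\delta))}$. □

## 4. Conclusion

With identical bins in unlimited supply and no compulsory items, a constant share of the net profit can be guaranteed exactly when the offline bins earn a fixed margin above 25%. Either randomization or a sufficiently large buffer reaches this threshold. At least one of them is needed, and using both does not lower it.

The absolute constant in Theorem 2 is very large because of the number of templates, so a practical algorithm near the threshold remains to be found. We have not determined the threshold for deterministic algorithms without a buffer, for which $4/15$ is only a lower bound. The thresholds with compulsory items, or with limited supplies of bins, are also open.
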